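# Searching the Flip Neighborhood in Optimal Time: Tight Bounds for Parameterized Local Search on Partitioning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LS Generalized Bin Problem of Grüttemeier, Morawietz, and Sommer (WADS 2025), items of $\tau$ types are partitioned into $b$ bins, and the task is to improve the partition by moving at most $k$ items. Their main theorem solves this problem in time $\tau^k2^{O(k)}|I|^{O(1)}$ and in time $k^{O(\tau)}|I|^{O(1)}$.

We determine the optimal running time, up to polynomial factors and for all $k$ and $\tau$, whenever the bin values and their partial combinations range over polynomially many numbers. Let $N$ be the largest possible number of ways in which $k$ flips can change the type counts of a *single* bin. It satisfies
$$N\le\min\left\{\frac{(2\tau+k)^k}{k!},\ \frac{(2k+\tau)^\tau}{\tau!},\ (1+\sqrt2)^{k+\tau}\right\}.$$
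We give a deterministic $N\cdot|I|^{O(1)}$-time algorithm for any number of bins, and we show that $N-1$ evaluations of the target function are necessary. The algorithm applies to the local search versions of Max $c$-Cut, Cluster Editing, Vertex Cover, and Vector Bin Packing with 0/1 vectors. For the last problem, time $N^{1-\varepsilon}|I|^{O(1)}$ would refute the Strong Exponential Time Hypothesis.

For unrestricted values, we improve both earlier bounds with a dynamic program that is optimal, up to polynomial factors, among $(\min,+)$-circuits.

## 1 Introduction

A local search heuristic repeatedly replaces its current solution by a better one nearby. For problems that distribute items among bins, the basic modification is a *flip*, which moves one item to another bin. Single flips are often too weak: if all knapsacks in a Multi Knapsack instance are full, no item can enter one unless another item leaves. *Parameterized local search* therefore allows $k$ simultaneous flips and asks how the cost of one step grows with $k$.

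Many such problems are W[1]-hard for $k$ [7, 9, 11], so $k$ is usually combined with a structural parameter. This has been done, for example, for Max $c$-Cut [9] and Vertex Cover [14]. Grüttemeier, Morawietz, and Sommer [11] treat many problems at once with their LS Generalized Bin Problem. Their second parameter is the number $\tau$ of *types*, that is, of classes of interchangeable items. Let $X$ be the set of items, $b$ the number of bins, and $\Phi$ the time needed to evaluate one bin. Their main theorem [11, Theorem 3.5] gives the running times
$$\tau^k\cdot2^{O(k)}\cdot b\cdot\Phi\cdot|X|^{O(1)}\qquad\text{and}\qquad k^{O(\tau)}\cdot b\cdot\Phi\cdot|X|^{O(1)}.$$
They also show that $\tau^k$ cannot be replaced by $\tau^{o(k)}$ under the Exponential Time Hypothesis. We know of no later improvement of these bounds.

Their algorithm guesses how many items of each type move and runs a dynamic program for each guess. Listing each guess only once already lowers the superpolynomial factor to $\binom{k+\tau}{k}\min\{16^k,(\lceil k/\tau\rceil+1)^{4\tau}\}$. This leaves the correct bases and exponents undetermined. We show that, when there are few target values, searching the whole neighborhood is no harder than listing what can happen to one bin.

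**Our Contributions.** In the first part (Section 3), we prove our main result, Theorem 3.4. Its first algorithm runs in time
$$b\cdot N\cdot(\Phi+W^2)\cdot(|X|+\log b)^{O(1)},$$
where $N$ is as in the abstract and $W$ bounds the number of partial target values. Its second algorithm does not depend on $W$ and improves both bounds of [11]. Table 1 compares the running times.

**Table 1.** Upper bounds on the parameter-dependent factor of the running time.

| Range | [11, Theorem 3.5] | Theorem 3.4 b), unrestricted values | Theorem 3.4 a), few values |
|---|---|---|---|
| $k\le\tau$ | $\tau^k2^{O(k)}$ | $3^k(2\tau+k)^k/k!$ | $(2\tau+k)^k/k!$ |
| $k=\tau$ | $k^k2^{O(k)}$ | $16^k$ | $5.83^k$ |
| fixed $\tau$ | $k^{O(\tau)}$; the proof gives $O(k^{5\tau})$ | $O(k^{2\tau})$ | $O(k^\tau)$ |

For unrestricted $k$ and pairwise distinct items, the first algorithm recovers the known $2^{|X|}$ bound for set partitioning [2, 3]. For smaller $k$, the difficulty is that insertions and removals cancel, so the partial sums of the changes do not grow monotonically as they do in subset convolution. Our main tool is a sieve with only $N$ evaluation points that tests whether insertions and removals agree (Lemmas 3.5 and 3.8).

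The sieve draws on several known ideas:

- Points and weights are read off the spectrum of a matrix, as in Gaussian quadrature [10].
- The matrix is a product of two block-diagonal matrices, modeled on CMV matrices [4].
- Most points of a product grid are discarded, as in sparse grids [17].
- The sieve is evaluated by trimmed multipoint evaluation [8, 12].

Pratt [16] gives a general account of such evaluation formulas in exact algorithms. The new step is a choice of matrices for which the discarded points have weight exactly zero and only $N$ points remain.

In the second part (Section 4), we apply the theorem to all problems considered in [11].

In the third part (Section 5), we prove matching lower bounds. We also show that a logarithmic dependence on the size of the values in the first algorithm would require a breakthrough for $(\min,+)$-convolution.

## 2 Preliminaries

We write $[a,a']$ for an interval of integers. For $\vec d\in\mathbb Z^\tau$, let $\|\vec d\|:=\sum_j|d_j|$. For a number $a$, let $a^+:=\max(a,0)$ and $a^-:=\max(-a,0)$. These operations, rounding, and $\le$ apply to vectors entrywise.

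We recall the framework of [11]. A *$b$-partition* of $X$ is a map $f\colon X\to[1,b]$. The *flip distance* $d_{\rm flip}(f,f')$ is the number of items on which $f$ and $f'$ differ. An *individual bin evaluation (IBE)* consists of functions $\varphi_i\colon2^X\to\mathbb Z\cup\{\infty\}$ for $i\in[1,b]$. For a fixed commutative and associative operation $\oplus$ with absorbing element $\infty$, let
$$\mathrm{val}(f):=\bigoplus_{i=1}^b\varphi_i(f^{-1}(i)).$$
A partition $(X_1,\dots,X_\tau)$ of $X$ is a *type partition* if no value $\varphi_i(A)$ changes when an item of $A$ is exchanged for an item outside $A$ from the same class.

> **LS Generalized Bin Problem**
>
> **Input:** A set $X$, an IBE $(\varphi_i)_{i\in[1,b]}$, a type partition, a $b$-partition $f$, and an integer $k$.
>
> **Question:** Does some $f'$ satisfy $d_{\rm flip}(f,f')\le k$ and $\mathrm{val}(f')<\mathrm{val}(f)$?

Maximization is symmetric, with $-\infty$ in place of $\infty$. We assume that $b\ge2$, that $1\le k\le|X|$, and that all classes are nonempty. The notation $O^*$ hides factors polynomial in $|X|$ and $\log b$. As in [11], comparing or combining two target values is one step.

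The operation $\oplus$ is *monotone* if $w\le w'$ implies $w\oplus w''\le w'\oplus w''$ for all values that arise. Addition is monotone, and so is multiplication of nonnegative numbers. The algorithm of [11] tacitly uses monotonicity, since it stores only the best partial value for each state.

## 3 Optimal Parameterized Local Search for Partitioning Problems

We first describe a neighbor of $f$ by the net changes of its bins. We then count these changes, and finally present the algorithms.

### 3.1 Net Changes of Bins

For $A\subseteq X$, let $\#A:=(|A\cap X_1|,\dots,|A\cap X_\tau|)$. Put $\vec n:=\#X$ and $\vec c_i:=\#f^{-1}(i)$. Two sets with the same count vector are connected by exchanges within classes. Hence $\varphi_i(A)$ depends only on $\#A$.

**Definition 3.1.** The set of *changes* of bin $i$ is
$$\mathcal D_i:=\{\vec d\in\mathbb Z^\tau:\ \|\vec d\|\le k,\ \vec0\le\vec c_i+\vec d\le\vec n\}.$$
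For $\vec d\in\mathcal D_i$, let $\psi_i(\vec d):=\varphi_i(A)$ for any $A$ with $\#A=\vec c_i+\vec d$. A *plan* is a tuple $(\vec d_1,\dots,\vec d_b)\in\prod_i\mathcal D_i$ with $\sum_i\vec d_i=\vec0$ and $\sum_i\|\vec d_i\|\le2k$. Its *value* is $\bigoplus_i\psi_i(\vec d_i)$.

**Proposition 3.2.** *The map $f'\mapsto(\#f'^{-1}(i)-\vec c_i)_i$ sends the partitions within distance $k$ of $f$ onto the plans and preserves values. A preimage of a plan can be computed in $O^*(b)$ time.*

*Proof.* Each flipped item adds a unit vector to the change of one bin and subtracts it from the change of another. Thus the image of $f'$ is a plan, and its value is $\mathrm{val}(f')$.

Conversely, given a plan, remove items with count vector $\vec d_i^{\,-}$ from each bin $i$. Since $\sum_i\vec d_i^{\,-}=\sum_i\vec d_i^{\,+}$, we can redistribute them so that bin $i$ receives count vector $\vec d_i^{\,+}$. This moves $\frac12\sum_i\|\vec d_i\|\le k$ items. ∎

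### 3.2 The Number of Changes

Our running times are expressed through the sets
$$\mathcal B:=\Big\{\vec t\in\prod_{j=1}^\tau[0,n_j]:\ \sum_j\lceil t_j/2\rceil\le k\Big\},$$
$$\mathcal T:=\Big\{(\vec d_1,\vec d_2,\vec d_3)\in(\mathbb Z^\tau)^3:\ \sum_i\vec d_i=\vec0,\ \sum_i\|\vec d_i\|\le2k\Big\}.$$
Let $N:=|\mathcal B|$, let $T:=|\mathcal T|$, and let $D:=|\{\vec d\in\mathbb Z^\tau:\|\vec d\|\le k\}|$.

For each bin $i$ and type $j$, list the interval $[-c_{ij},n_j-c_{ij}]$ by nondecreasing absolute value as $a_{ij}(0),\dots,a_{ij}(n_j)$. The members of every prefix of this list form an interval. Moreover, $|a_{ij}(s)|\ge\lceil s/2\rceil$, because at least $s+1$ integers have absolute value at most $|a_{ij}(s)|$.

The *code* of $\vec d\in\mathcal D_i$ is the vector $\vec s$ with $d_j=a_{ij}(s_j)$ for all $j$. By the last inequality, coding is an injection from $\mathcal D_i$ into $\mathcal B$.

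**Proposition 3.3.** *The following bounds hold.*

*a) $|\mathcal D_i|\le N$, with equality if $\vec c_i=\lfloor\vec n/2\rfloor$.*

*b) $N\le\min\{D,\ \sum_{h\le k}\binom{|X|}h,\ \prod_j(n_j+1)\}$.*

*c) $D\le\min\{(2\tau+k)^k/k!,\ (2k+\tau)^\tau/\tau!,\ (1+\sqrt2)^{k+\tau}\}$.*

*d) $D\le T\le\min\{3^kD,\ D^2,\ 4^{k+\tau}\}$.*

*Proof.* a) The inequality follows from the coding. If $\vec c_i=\lfloor\vec n/2\rfloor$, then $|a_{ij}(s)|=\lceil s/2\rceil$, so the coding is bijective.

b) Consider a bin for which a) is tight. Each of its changes has norm at most $k$ and arises from adding or removing a set of at most $k$ items. This gives the first two bounds. The third is immediate.

c) Choosing the support, the signs, and the absolute values gives $D=\sum_h2^h\binom\tau h\binom kh$. This is the Delannoy number, and it is symmetric in $k$ and $\tau$. The unit cubes centered at the $D$ points lie in the $\ell_1$-ball of radius $k+\tau/2$, which has volume $(2k+\tau)^\tau/\tau!$. With the symmetry, this gives the first two bounds. For $x=\sqrt2-1$ we obtain
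$$D\le x^{-k}\sum_{\vec d\in\mathbb Z^\tau}x^{\|\vec d\|}=x^{-k}\Big(\frac{1+x}{1-x}\Big)^\tau=(1+\sqrt2)^{k+\tau}.$$

d) For $m\ge1$, exactly $6m$ integer triples have sum zero and $\ell_1$-norm $2m$. Summing over all $\vec m\ge\vec0$ with $\|\vec m\|\le k$, we get
$$T=\sum_{\vec m}\prod_{j:m_j>0}6m_j,\qquad D=\sum_{\vec m}\prod_{j:m_j>0}2.$$
Since $2\le6m\le2\cdot3^m$, we have $D\le T\le3^kD$. Also, $T\le4^k(1+\sum_{m\ge1}6m4^{-m})^\tau=4^k(11/3)^\tau$. Finally, each vector of a triple in $\mathcal T$ has norm at most $k$ by the triangle inequality, and two of the vectors determine the third. Thus $T\le D^2$. ∎

We need one more parameter. For $\ell\in[1,b]$, let
$$S_\ell:=\Big\{\bigoplus_{i\le\ell}\psi_i(\vec d_i):\ \vec d_i\in\mathcal D_i,\ \sum_{i\le\ell}\|\vec d_i\|\le2k\Big\}.$$
The *number of values* $W$ is the largest size of any of the sets $S_\ell$ and $\psi_\ell(\mathcal D_\ell)$.

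If $\oplus$ is addition and all finite IBE values lie in $[-C,C]$, then $W\le8kC+2$. Indeed, at most $2k$ bins change, so each finite element of $S_\ell$ is within $4kC$ of the sum of the finite values among $\psi_1(\vec0),\dots,\psi_\ell(\vec0)$.

### 3.3 Algorithmic Results

**Theorem 3.4.** *For an instance of LS Generalized Bin Problem, a best partition within flip distance $k$ can be computed deterministically with $\sum_i|\mathcal D_i|\le bN$ evaluations of the IBE and*

*a) $O^*(b\cdot N\cdot W^2)$ further time, for every operation $\oplus$, or*

*b) $O^*(b\cdot T)$ further time, if $\oplus$ is monotone.*

Part a) rests on three lemmas. Fix a prime $\rho>2(|X|+1)^4$ of size $O^*(1)$, and let
$$R:=\mathbb F_\rho[z]/(z^{k+1}).$$
An element of $R$ is invertible exactly if its constant term is nonzero. The first lemma constructs the sieve for a single type with $n$ items.

**Lemma 3.5.** *For $n\in[1,|X|]$, one can compute in $O^*(1)$ time elements $\mu_t,u_t,v_t\in R$ for $t\in[0,n]$ with the following properties.*

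1. *We have $u_tv_t=1+z$, and the constant terms of $u_0,\dots,u_n$ are distinct and nonzero.*
2. *The element $\mu_t$ is divisible by $z^{\lceil t/2\rceil}$.*
3. *For $p\ge0$ and $q\in[0,n]$, the sum $\sum_t\mu_tu_t^pv_t^q$ is the residue of a polynomial $m_{p,q}\in\mathbb F_\rho[z]$ of degree at most $(p+q)/2$. This bound is strict if $p<q$, and $m_{p,p}=(1+z)^p$.*

*Proof. Intuition.* The polynomial $m_{p,q}$ counts closed walks in a layered graph in which each step to a higher level has weight $z$. At most half the steps of a closed walk go up, which gives the degree bound. The $u_t$ are the eigenvalues of the graph. An eigenvalue belonging to level $h$ influences level $0$ only through $h$ upward steps, which gives the divisibility.

*Construction.* Rows and columns are indexed by $[0,n]$. The *level* of $t$ is $\lambda(t):=\lceil t/2\rceil$. Let $\pi$ exchange $2h-1$ and $2h$ for $1\le h\le n/2$ and fix the other indices. Thus $\pi$ preserves levels. Let $M$ be its permutation matrix.

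Put $\sigma_h:=(-1)^h(h+1)^2$. We define block-diagonal matrices $L$ and $L'$ over $\mathbb F_\rho[z]$. On each pair $\{2h,2h+1\}\subseteq[0,n]$, their respective blocks are
$$\begin{pmatrix}\sigma_h&z\\1&-1/\sigma_h\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/\sigma_h&z\\1&-\sigma_h\end{pmatrix}.$$
If $n=2h$ is even, we also set $L_{nn}:=\sigma_h$ and $L'_{nn}:=(1+z)/\sigma_h$. We call this entry of $L'$ *exceptional*.

Multiplying the blocks gives $LL'=L'L=(1+z)I$. Since $M^2=I$, the matrices
$$U:=LM,\qquad V:=ML'$$
satisfy $UV=VU=(1+z)I$. Their entries are $U_{ts}=L_{t,\pi(s)}$ and $V_{ts}=L'_{\pi(t),s}$. Apart from the exceptional entry of $V$, a nonzero entry in position $(t,s)$ of either matrix is therefore of one of three kinds:

- it equals $z$, and $\lambda(s)=\lambda(t)+1$ (an *up-step*);
- it equals $1$, and $\lambda(s)=\lambda(t)-1$ (a *down-step*);
- it is a constant, and $\lambda(s)=\lambda(t)$.

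Define $m_{p,q}:=(U^pV^q)_{00}$.

**Claim 3.6.** *We have $m_{p,p}=(1+z)^p$, and the degree bounds of Property 3 hold.*

*Proof.* If $p\ge q$, then $m_{p,q}=(1+z)^q(U^{p-q})_{00}$. The last factor is a sum over closed walks of length $p-q$ from index $0$. Such a walk has equally many up-steps and down-steps, so its weight has degree at most $(p-q)/2$. This settles the case $p\ge q$.

If $p<q\le n$, then $m_{p,q}=(1+z)^p(V^e)_{00}$ with $e:=q-p\in[1,n]$. Consider a closed walk of length $e$ from $0$ in $V$. The exceptional entry is a step within level $n/2$, so a closed walk using it has length at least $n+1$. Our walk thus avoids it, and the degree of its weight is its number of up-steps.

Suppose that this number is $e/2$. Then every step goes up or down. The first goes up and the last goes down, so some index $t$ is entered by an up-step and then left by a down-step. Up-steps of $V$ end at odd indices, so $t$ is odd. A down-step of $V$ from $t$ requires $\pi(t)$ to be odd. Both hold only if $t=n$ and $n$ is odd. The walk then reaches level $(n+1)/2$ and has length at least $n+1$, a contradiction. Hence $\deg(V^e)_{00}<e/2$. ◁

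*Eigenvalues.* Modulo $z$, the matrix $U$ is block lower triangular with respect to the levels. Its diagonal blocks are as follows.

- Level $0$ has the single entry $\theta_0:=1$.
- For $1\le h\le n/2$, level $h$ has the block $\begin{pmatrix}0&-1/\sigma_{h-1}\\\sigma_h&0\end{pmatrix}$. Its eigenvalues are $\theta_{2h-1}:=(h+1)/h$ and $\theta_{2h}:=-(h+1)/h$.
- If $n=2h-1$, level $h$ has the single entry $\theta_n:=-1/\sigma_{h-1}=(-1)^h/h^2$.

These are distinct nonzero rationals whose numerators and denominators have absolute value at most $(n+1)^2$. As $\rho>2(n+1)^4$, they remain distinct and nonzero in $\mathbb F_\rho$.

From now on we work over $R$. Each $\theta_t$ is a simple root of the characteristic polynomial $\chi$ of $U$ modulo $z$. By Hensel's lemma, it lifts to a root $u_t\in R$ with constant term $\theta_t$. Put $v_t:=(1+z)/u_t$. This gives Property 1.

The differences $u_t-u_s$ for $s\ne t$ are invertible, so $\chi(Y)=\prod_t(Y-u_t)$. Define
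$$P_t:=\prod_{s\ne t}\frac{U-u_sI}{u_t-u_s},\qquad\mu_t:=(P_t)_{00}.$$
Lagrange interpolation gives $\sum_tP_t=I$, and the Cayley–Hamilton theorem gives $UP_t=u_tP_t$. Multiplying the latter equation by $V/u_t$ yields $VP_t=v_tP_t$. Therefore $U^pV^q=\sum_tu_t^pv_t^qP_t$. Taking the entry $(0,0)$ and using Claim 3.6 proves Property 3.

**Claim 3.7.** *The element $\mu_t$ is divisible by $z^{\lambda(t)}$.*

*Proof.* Let $x$ be column $0$ of $P_t$. Then $Ux=u_tx$ and $x_0=\mu_t$. Let $J_h$ be the ideal of $R$ generated by the entries $x_s$ with $\lambda(s)\le h$.

Fix $h<\lambda(t)$, so that $t>2h$. Let $U'$ and $x'$ be the restrictions of $U$ and $x$ to $[0,2h]$. In the rows $[0,2h]$ of $U$, every nonzero entry outside $U'$ is an up-step to level $h+1$. Hence all entries of $(u_tI-U')x'$ lie in $zJ_{h+1}$.

The determinant of $u_tI-U'$ has constant term $\prod_{s\le2h}(\theta_t-\theta_s)\ne0$. This matrix is thus invertible over $R$, and $J_h\subseteq zJ_{h+1}$ follows. Iterating gives $\mu_t\in J_0\subseteq z^{\lambda(t)}R$. ◁

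*Running time.* The polynomial $\chi$ is a determinant of order $n+1$. Each lift is found one coefficient at a time from a linear equation. All other steps are polynomially many matrix operations over $R$. ∎

Apply Lemma 3.5 to each type $j$ with $n=n_j$, obtaining $\mu_{j,t}$, $u_{j,t}$, and $v_{j,t}$. For $\vec t\in\prod_j[0,n_j]$ and $\vec p,\vec q\ge\vec0$, write
$$\mu(\vec t):=\prod_j\mu_{j,t_j},\qquad\xi_{\vec t}(\vec p,\vec q):=\prod_ju_{j,t_j}^{p_j}v_{j,t_j}^{q_j}.$$
The points of $\mathcal B$ suffice to compare insertions with removals.

**Lemma 3.8.** *Let $\vec p\ge\vec0$ and $\vec0\le\vec q\le\vec n$ satisfy $\|\vec p\|=\|\vec q\|=\kappa\le k$. The coefficient of $z^\kappa$ in*
$$\sum_{\vec t\in\mathcal B}\mu(\vec t)\,\xi_{\vec t}(\vec p,\vec q)$$
*is $1$ if $\vec p=\vec q$, and $0$ otherwise.*

*Proof.* If $\vec t\notin\mathcal B$, then $z^{k+1}$ divides $\mu(\vec t)$ by Property 2, so $\mu(\vec t)=0$. We may therefore sum over all of $\prod_j[0,n_j]$. This sum factors and equals the residue of $\prod_jm^{(j)}_{p_j,q_j}$, where the superscript indicates the type.

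If $\vec p=\vec q$, the product is $(1+z)^\kappa$. Otherwise, equality of the norms implies $p_j<q_j$ for some $j$. By Property 3, the product then has degree less than $\sum_j(p_j+q_j)/2=\kappa$. ∎

Evaluating a bin separately at each point of $\mathcal B$ would take about $N^2$ steps. We avoid this with the LU approach to trimmed multipoint evaluation [8]; see also [12].

**Lemma 3.9.** *Given $i\in[1,b]$ and $g\colon\mathcal D_i\to R$, the sums $\sum_{\vec d\in\mathcal D_i}g(\vec d)\,\xi_{\vec t}(\vec d^{\,+},\vec d^{\,-})$ for all $\vec t\in\mathcal B$ can be computed in total time $O^*(N)$.*

*Proof.* Using the codes of Section 3.2, regard $g$ as an array on $\prod_j[0,n_j]$ that vanishes outside $\mathcal B$. For each type $j$, define a matrix by
$$E_j[t,s]:=u_{j,t}^{\,a_{ij}(s)^+}\,v_{j,t}^{\,a_{ij}(s)^-}.$$
We need the entries of $(E_1\otimes\dots\otimes E_\tau)g$ on $\mathcal B$.

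Let $\theta_t$ be the constant term of $u_{j,t}$. By Property 1, the constant term of $E_j[t,s]$ is $\theta_t^{a_{ij}(s)}$. Every prefix of the list $a_{ij}$ is an interval. Modulo $z$, each leading principal submatrix of $E_j$ is therefore a Vandermonde matrix on distinct nodes, up to permuting columns and scaling rows by nonzero factors. All leading principal minors are thus invertible. Gaussian elimination gives $E_j=E_j^{\rm low}E_j^{\rm up}$ with a lower and an upper triangular factor over $R$.

First apply $E_j^{\rm up}$ along coordinate $j$, for each $j$ in turn. A new entry at $\vec t$ depends only on old entries at positions $\vec s\ge\vec t$. Since $\mathcal B$ is closed under decreasing coordinates, the array stays zero outside $\mathcal B$.

Then apply $E_j^{\rm low}$ along coordinate $j$, for each $j$ in turn. Now a new entry at $\vec t\in\mathcal B$ depends only on positions $\vec s\le\vec t$, which lie in $\mathcal B$.

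In each of the $2\tau$ passes, it therefore suffices to compute the $N$ entries on $\mathcal B$. Each is a sum of at most $|X|+1$ terms. ∎

*Proof of Theorem 3.4.* The sets $\mathcal D_i$, $\mathcal B$, and $\mathcal T$ can be listed type by type with polynomial delay, because every partial choice within the budget extends by zeros. We first tabulate all values $\psi_i(\vec d)$, and make no further evaluations of the IBE. By Proposition 3.2, it remains to find a best plan.

a) *Counting plans.* Consider finite $R$-linear combinations of symbols $\langle\alpha,\beta,w\rangle$, where $\alpha,\beta\in[0,k]$ and $w$ is a target value. Multiply them by the rule
$$\langle\alpha,\beta,w\rangle\langle\alpha',\beta',w'\rangle:=\langle\alpha+\alpha',\ \beta+\beta',\ w\oplus w'\rangle,$$
where the result is zero if $\alpha+\alpha'>k$ or $\beta+\beta'>k$. We compute
$$F_i(\vec t):=\sum_{\vec d\in\mathcal D_i}\xi_{\vec t}(\vec d^{\,+},\vec d^{\,-})\,\big\langle\|\vec d^{\,+}\|,\|\vec d^{\,-}\|,\psi_i(\vec d)\big\rangle,\qquad H:=\sum_{\vec t\in\mathcal B}\mu(\vec t)\prod_{i=1}^bF_i(\vec t).$$

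Expand the product. A tuple $(\vec d_1,\dots,\vec d_b)$ with $\vec p:=\sum_i\vec d_i^{\,+}$ and $\vec q:=\sum_i\vec d_i^{\,-}$ of norm at most $k$ contributes
$$\Big(\sum_{\vec t\in\mathcal B}\mu(\vec t)\,\xi_{\vec t}(\vec p,\vec q)\Big)\Big\langle\|\vec p\|,\|\vec q\|,\bigoplus_i\psi_i(\vec d_i)\Big\rangle$$
to $H$. All other tuples contribute zero. We have $\vec q\le\sum_i\vec c_i=\vec n$, and the tuple sums to zero exactly if $\vec p=\vec q$. By Lemma 3.8, the coefficient of $z^\kappa\langle\kappa,\kappa,w\rangle$ in $H$ is the number, modulo $\rho$, of plans with value $w$ and $\sum_i\|\vec d_i\|=2\kappa$.

By Proposition 3.2, there are at most $(b|X|)^k$ plans. We repeat the computation for the $\lceil k\log_2(b|X|)\rceil$ smallest primes above $2(|X|+1)^4$. By Chebyshev's bounds, these primes have size $O^*(1)$. Their product exceeds the number of plans, so a count is positive exactly if one of its residues is nonzero. This yields all values of plans, and in particular the best value $w^*$.

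*Running time.* At most $(k+1)^2W$ symbols occur in $F_i$. One application of Lemma 3.9 for each symbol gives all $F_i(\vec t)$ in $O^*(NW)$ time. Every symbol in a product $F_1(\vec t)\cdots F_\ell(\vec t)$ has its value in $S_\ell$. Each of the fewer than $bN$ multiplications therefore takes $O^*(W^2)$ time. Search trees add only a polynomial factor, since $W\le(2b\tau+1)^{2k}$. The total is $O^*(bNW^2)$.

*Computation of a plan.* Call a set of pairs $(i,\vec d)$ with $\vec d\in\mathcal D_i\setminus\{\vec0\}$ *sufficient* if it contains all nonzero changes of some plan of value $w^*$. We can test this by omitting the other nonzero changes from the $F_i$.

Order all pairs linearly and start with $K=\emptyset$. By binary search, find the shortest prefix whose union with $K$ is sufficient. Stop if this prefix is empty. Otherwise, add its last pair to $K$ and repeat.

The prefixes strictly shrink. By their minimality, no pair can be omitted from the final set $K$. Hence $K$ consists of exactly the nonzero changes of a best plan. In particular $|K|\le2k$, so we use $O(k\log(bN))=O^*(1)$ tests.

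b) We use dynamic programming over prefix sums, as is standard for block-structured integer programs [6]. A *state* is a pair $(\vec s,r)$ with $\|\vec s\|\le r\le2k-\|\vec s\|$. Let $G_\ell[\vec s,r]$ be the minimum of $\bigoplus_{i\le\ell}\psi_i(\vec d_i)$ over all $\vec d_i\in\mathcal D_i$ with $\sum_{i\le\ell}\vec d_i=\vec s$ and $\sum_{i\le\ell}\|\vec d_i\|=r$. The entry is undefined if there is no such choice.

The table $G_1$ is read off $\psi_1$. For $\ell>1$, we claim that
$$G_\ell[\vec s,r]=\min_{\vec d\in\mathcal D_\ell}\ G_{\ell-1}[\vec s-\vec d,\ r-\|\vec d\|]\oplus\psi_\ell(\vec d),$$
where only defined entries take part. Indeed, removing the last change $\vec d$ from a choice for $(\vec s,r)$ leaves a choice for a state, because
$$\|\vec s-\vec d\|\le r-\|\vec d\|\le2k-\|\vec s\|-\|\vec d\|\le2k-\|\vec s-\vec d\|.$$
By monotonicity, that shorter choice may be replaced by an optimal one. Conversely, every term on the right is the value of a choice for $(\vec s,r)$.

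Every term satisfies $\|\vec s-\vec d\|+\|\vec d\|+\|\vec s\|\le r+\|\vec s\|\le2k$, so $(\vec s-\vec d,\vec d,-\vec s)\in\mathcal T$. One pass over $\mathcal T\times[0,2k]$ thus computes $G_\ell$. Tracing back from the best entry $G_b[\vec0,r]$ gives a best plan. ∎

## 4 Applications of the Framework

We use the formulations of [11, Section 4], so we only need to bound the number of values. Throughout, $|I|$ is the input size, with all bins listed explicitly.

### 4.1 Graph Problems

Here the items are the vertices of an unweighted graph $G$, and the types are its neighborhood classes. Their number is the neighborhood diversity $\mathrm{nd}$. Exchanging two vertices of one class preserves an induced subgraph up to isomorphism.

**Theorem 4.1.** *LS Max $c$-Cut, LS Cluster Editing, and LS Multi Component $\Pi$ Deletion for a polynomial-time decidable graph property $\Pi$ can be solved in time*
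$$N\cdot|I|^{O(1)}\le\min\left\{\frac{(2\,\mathrm{nd}+k)^k}{k!},\ \frac{(2k+\mathrm{nd})^{\mathrm{nd}}}{\mathrm{nd}!},\ (1+\sqrt2)^{k+\mathrm{nd}}\right\}\cdot|I|^{O(1)}.$$
*This includes LS $\Pi$ Vertex Deletion and LS Vertex Cover.*

*Proof.* In all cases $\oplus$ is addition. A bin with vertex set $S$ has value $|E(S)|$ for Max $c$-Cut and $2|E(S)|-\binom{|S|}2$ for Cluster Editing. For the deletion problem, the bin of deleted vertices has value $|S|$. Every other bin has value $0$ if $G[S]$ satisfies $\Pi$, and $\infty$ otherwise.

All finite values have absolute value at most $|X|^2$, so $W\le8k|X|^2+2$. Apply Theorem 3.4 a) and Proposition 3.3. ∎

### 4.2 Packing and Allocation Problems

Here two items have the same type if their numerical data agree. The problems are as follows.

- In Vector Bin Packing, each bin has a capacity vector. The value of a bin is its overload summed over all dimensions, and the sum of the values is minimized.
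- In Multi Knapsack, the value of a knapsack is the profit of its items, or $-\infty$ if they do not fit. An extra bin of value $0$ holds the unused items, and the sum is maximized.
- In Nash Social Welfare, the value of a bin is the nonnegative additive utility of its agent, and the product is maximized.

**Theorem 4.2.** *For the local search versions of these problems, the following hold.*

*a) Vector Bin Packing with unary vector entries and Multi Knapsack with unary profits can be solved in $N\cdot|I|^{O(1)}$ time. All other numbers may be binary.*

*b) With binary numbers, all three problems can be solved in $T\cdot|I|^{O(1)}$ time.*

*c) With binary numbers and $0<\varepsilon<1$, one can find in $N\cdot(|I|/\varepsilon)^{O(1)}$ time a partition within distance $k$ whose value differs from the best such value $\mathrm{OPT}$ by at most $\varepsilon\,\mathrm{OPT}$.*

*Proof.* In a), the finite IBE values are polynomially bounded. In b), the operations are monotone and all numbers have polynomial length. Both parts follow from Theorem 3.4.

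For c), first consider the two additive problems. Let $\Gamma=1,2,4,\dots$ range up to one plus the sum of all input numbers. For each $\Gamma$, put $\eta:=\varepsilon\Gamma/b$ and replace every finite bin value $w$ by $\lceil\min(w,4\Gamma)/\eta\rceil$. The new values are $O(b/\varepsilon)$. Apply Theorem 3.4 a) for each $\Gamma$, and return the result with the best true value.

Rounding preserves finiteness and preserves whether a value is zero. This settles the case $\mathrm{OPT}=0$. Otherwise, consider $\Gamma\le\mathrm{OPT}<2\Gamma$. For any partition of finite value, $\eta$ times its rounded value exceeds the sum of its capped bin values by between $0$ and $\varepsilon\Gamma$. An optimal partition has no capped bin.

When maximizing, the result therefore has true value at least $\mathrm{OPT}-\varepsilon\Gamma$. When minimizing, its capped sum is at most $\mathrm{OPT}+\varepsilon\Gamma<3\Gamma$. Then none of its bins is capped, and the same bound holds for its true value.

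For Nash Social Welfare, we may assume $\mathrm{OPT}>0$. Replace the value $0$ by $-\infty$ and each $w\ge1$ by $\lfloor\log_{1+\varepsilon/b}w\rfloor$, and maximize the sum. The new values are polynomial in $|I|/\varepsilon$. The product loses a factor of at most $(1+\varepsilon/b)^b\le1/(1-\varepsilon)$. ∎

## 5 Lower Bounds

We first show that Theorem 3.4 a) is optimal when $W$ is polynomial. We then turn to unrestricted values.

### 5.1 Few Target Values

**Theorem 5.1.** *Fix $X$, its partition into types, $b\ge2$, $f$, and $k$. A deterministic algorithm for LS Generalized Bin Problem that accesses the IBE only through evaluations needs at least $Q:=\sum_i(|\mathcal D_i|-1)$ evaluations in the worst case. A randomized algorithm with error at most $1/3$ needs at least $Q/3$. This holds even if $\oplus$ is addition and all IBE values lie in $\{-1,0\}$.*

*Proof.* The all-zero IBE gives a no-instance. For each $i$ and $\vec d\in\mathcal D_i\setminus\{\vec0\}$, modify it by setting $\varphi_i(A):=-1$ whenever $\#A=\vec c_i+\vec d$. This respects the types. It gives a yes-instance, because $\|\vec d\|\le k$ flips into and out of bin $i$ produce that count vector.

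One evaluation distinguishes at most one of these $Q$ instances from the all-zero instance. On the all-zero instance, a deterministic algorithm must make such an evaluation for each of them. A randomized algorithm must do so for each with probability at least $1/3$. Linearity of expectation completes the proof. ∎

Theorem 3.4 thus uses the minimum number of evaluations up to an additive $b$, for every starting partition. By Proposition 3.3 a), for every $k$ and all class sizes there is a starting partition with $Q\ge N-1$. If each bin holds at least $k$ items of each type, then $Q=b(N-1)$.

The exponent of $N$ remains optimal for an explicitly given problem. The Strong Exponential Time Hypothesis (SETH) implies that, for every $\delta>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses cannot be decided in $2^{(1-\delta)n}(n+m)^{O(1)}$ time. We adapt the variable-grouping reduction of Pătraşcu and Williams [15].

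**Theorem 5.2.** *Under SETH, LS Vector Bin Packing has no $N^{1-\varepsilon}|I|^{O(1)}$-time algorithm for any $\varepsilon\in(0,1)$, even with two bins and 0/1 vectors.*

*Proof. Construction.* For a constant $g$, split the variables into $g$ groups of size at most $\lceil n/g\rceil$. There is one dimension for each group, one for each clause, and one extra dimension. For every assignment to a group, create a vector with ones in the dimension of that group and in those of the clauses it satisfies. Add a vector $x^*$ with ones in all clause dimensions and in the extra dimension.

In a clause dimension, the capacity of bin 1 is the number of assignment vectors with a one there. Bin 2 has capacity $1$ in every group dimension and $0$ in the extra dimension. All other capacities are $|X|$. Initially, $x^*$ is in bin 2 and all other vectors are in bin 1. Let $k:=g+1$.

*Correctness.* The initial overload is $1$. A partition has overload $0$ exactly if $x^*$ is in bin 1, bin 2 holds at most one assignment per group, and these assignments together satisfy every clause. Such a partition exists exactly if the formula is satisfiable, and it is always within distance $k$.

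We have $|X|=O(2^{n/g})$ and $N\le(|X|+1)^{g+1}$. An $N^{1-\varepsilon}|I|^c$-time algorithm would decide satisfiability in time $2^{n((1-\varepsilon)(g+1)+c)/g}(n+m)^{O(1)}$. For large $g$, this contradicts SETH. ∎

### 5.2 Unrestricted Target Values

A *$(\min,+)$-circuit* has the table entries $\psi_i(\vec d)$ as inputs and has binary minimum and addition gates. For additive IBEs, the dynamic programs of [11] and of Theorem 3.4 b) are such circuits. The next proof follows the method of Jerrum and Snir [13].

**Theorem 5.3.** *Let $b=3$, and let every bin hold at least $k$ items of each type. A $(\min,+)$-circuit that computes the best value of a plan for all tables has at least $T$ addition gates.*

*Proof.* The plans are exactly the elements of $\mathcal T$. Identify each plan with its three inputs. By distributivity, every gate computes a minimum of sums of inputs. We call these sums, viewed as multisets, its *terms*.

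Every output term contains a plan, as we see by setting its inputs to $0$ and all others to $\infty$. In particular, every output term of size three is a plan. Conversely, every plan is an output term, as we see by setting its inputs to $1$ and all others to $\infty$.

The derivation of a plan $\{x,y,w\}$ contains an addition gate that combines two single inputs, say $x$ from the left and $y$ from the right. Suppose that a plan $\{x',y',w'\}$ combines $x'$ and $y'$ at the same gate. Then $\{x',y,w\}$ and $\{x,y',w\}$ are output terms, and hence plans. Two members of a plan determine the third, so $x'=x$, $y'=y$, and $w'=w$. Distinct plans thus need distinct gates. ∎

For general algorithms, we relate the problem to the decision version of $(\min,+)$-convolution [5]. Given integer sequences $\alpha,\beta,\gamma$ indexed by $[0,m-1]$, it asks whether $\alpha_r+\beta_s<\gamma_{r+s}$ for some $r,s$ with $r+s<m$. Truly subquadratic algorithms were found only recently [1], and we know of no nearly linear one.

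**Proposition 5.4.** *Suppose that additive instances with three bins and finite values in $[-C,C]$ can be solved in $N\cdot\Phi\cdot(|X|+\log C)^{O(1)}$ time. Then, for every $\varepsilon>0$, the above problem with polynomially bounded entries can be solved in $O(m^{1+\varepsilon})$ time.*

*Proof.* Check $r=s=0$ directly, and then set $\gamma_0:=\alpha_0+\beta_0$. Fix a constant $\tau$, and let $g:=\lceil m^{1/\tau}\rceil$ and $e(\vec d):=\sum_jd_jg^{j-1}$. Put $2g$ items of each type into bin 3, leave the other bins empty, and let $k:=|X|$. For $\vec d\ge\vec0$, define
$$\psi_1(\vec d):=\alpha_{e(\vec d)},\qquad\psi_2(\vec d):=\beta_{e(\vec d)},\qquad\psi_3(-\vec d):=-\gamma_{e(\vec d)},$$
with value $\infty$ if $e(\vec d)\ge m$.

The initial value is $0$. Since $e$ is linear, every finite value of a plan has the form $\alpha_r+\beta_s-\gamma_{r+s}$. Every pair $r,s$ occurs, by taking base-$g$ digits. An improvement therefore exists exactly if the sequences form a yes-instance.

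We have $N\le(2g+1)^\tau=O(m)$, $|X|=O(m^{1/\tau})$, and $\Phi=|X|^{O(1)}$. The running time is thus $m^{1+O(1/\tau)}$, and we choose $\tau$ large. ∎

## 6 Discussion

For target functions with polynomially many values, Theorems 3.4 and 5.1 determine the cost of searching the $k$-flip neighborhood. It is $N$ up to polynomial factors, for every radius and all class sizes. For unrestricted values, Theorem 3.4 b) improves both running times of [11] and uses an essentially optimal number of evaluations.

We do not determine the optimal time for unrestricted values, which include exact Nash Social Welfare. In terms of $k$ and $\tau$, it lies between $D$ and $T$. The gap is small for $k=o(\tau)$: there $D\ge(2\tau/k)^k$, so $T\le3^kD=D^{1+o(1)}$. For fixed $\tau$, the gap is quadratic, and Proposition 5.4 ties it to $(\min,+)$-convolution.

Two further questions remain. Our algorithms store at least $N$ table entries, and we do not know whether the same time is possible in polynomial space. Also, Theorem 5.1 does not apply to algorithms that inspect the target function, so individual problems such as LS Max $c$-Cut may admit running times below $N$.
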